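\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{definition}{\par\medskip\noindent\textbf{Definition:}}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hr}{\widehat\rho}

\begin{document}

\title{Benchmarks for an Unknown Target:\\ The Limits of Optimal Design under Fixed and Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When distorting a price has both a fixed cost and a convex variable cost, the benchmark that is most expensive to manipulate may depend on the bias the manipulator seeks. I measure the worst-case factor by which the cost of manipulation must fall when one formula serves every bias and every symmetric unimodal price distribution. In a homogeneous market I determine this factor up to an additive one, for every convex variable cost and positive fixed cost. It is asymptotic to $\sqrt{p/\log p}$ for $p$th-power costs, and infinite for costs such as $e^{q^2}-1$. When fixed and $p$th-power costs vary across venues, the factor in the worst market grows like the $p$th power of the golden ratio. I compute it exactly without price dispersion, where it is $1+1/\sqrt3$ for quadratic costs, and up to an additive two with dispersion.

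\medskip
\noindent\textbf{Key Words:} Financial benchmarks, oracles, manipulation, lower bounds.

\medskip
\noindent\textbf{JEL Classification:} G14, D47, D82.
\end{abstract}

\section{Introduction}

One published benchmark settles many contracts. A lending protocol, for instance, reads a single price oracle for all its loans, and each loan has its own liquidation threshold. A loan near its threshold rewards a manipulator who moves the oracle slightly, and a well collateralised loan rewards only a large move. The designer commits to a formula before learning which of these attacks will pay. This paper asks how much protection that ignorance must cost.

I work in the model of \citet{hv}, where each manipulated price carries a fixed cost and a variable cost. He calls a benchmark \emph{optimal} if it maximises the cost of manipulation at every target bias. He shows that the mean is optimal when there is only a convex variable cost, and the median when there is only a fixed cost. When both costs are present, his results concern one target at a time: the mean is best against large targets and, without price dispersion, a trimmed mean tuned to the target is best against small ones. One might hope that a better formula would remove the tuning, at least approximately. I determine how far this is possible for convex variable costs.

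The \emph{loss} of a benchmark is the largest ratio, over targets and symmetric unimodal price distributions, between the best attainable cost of manipulation and the cost that the benchmark imposes. A loss of one means optimality. Costs are known to the designer throughout, and the lower bounds apply to every rule that maps observed prices to a number.

My first main result (Propositions~\ref{prolow} and~\ref{proup}) attaches an explicit index $\Gamma$ to each convex variable cost and positive fixed cost. Every benchmark has loss at least $\Gamma$, and a combination of least squares and least absolute deviations has loss at most $\Gamma+1$. The index exceeds one whenever the average cost of distortion has a minimiser, so in that case no benchmark is optimal at all price levels and distributions. For variable costs $|q|^p$ it is asymptotic to $\sqrt{p/\log p}$ as $p$ grows, however small the fixed cost. For $e^{q^2}-1$ it is infinite: no formula guarantees any positive fraction of the attainable protection.

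The reason is an ambiguity in the data. Suppose that the designer sees a small, tight cluster of prices, and a broad mass of prices centred slightly to its right. Perhaps the cluster marks the true price, and someone has cheaply displaced the broad mass by moving a few prices from one edge to the other. Or perhaps the true price is far to the right, and someone has dragged all prices down, paying to push only the cluster the last part of the way. A benchmark that reports more than the price of the cluster rewards the first manipulator. Any other report rewards the second.

My second main result (Propositions~\ref{prohetlow} and~\ref{prohetup}) concerns markets whose venues have different costs. \citet{hv} treats fixed and variable costs together only when they are proportional across venues, and suggests that otherwise they call for conflicting weights. I show that, with an unknown target, this conflict is exponentially expensive. For $p$th-power variable costs and no price dispersion, the least loss in the worst market is exactly an explicit number $\Pi_p$. It equals $1+1/\sqrt3$ for $p=2$ and is of order $\varphi^p$, where $\varphi$ is the golden ratio. Two venues suffice to force this loss, and allowing arbitrary symmetric unimodal dispersion adds at most two to it.

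Apart from \citet{hv}, the closest work is \citet{mmm}. They study oracles built on constant-product pools and show by example that no choice of weights is best among weighted means at all levels of distortion. Their costs differ from mine, and their example concerns one family of formulas. My bounds cover all formulas and come with matching constructions. \citet{dd} and \citet{bfm} design benchmarks in models of trading costs that do not feature a fixed cost per manipulated price.

The paper also relates to robust statistics. \citet{huber} shows that the median minimises the worst-case bias under gross errors, and \citet{cd} give conditions under which the mean is minimax under Wasserstein perturbations. In both results one estimator serves all sizes of perturbation. \citet{ngs} and \citet{pp} allow the two kinds of corruption together, with a separate budget for each, and study the order of the estimation error. Here one budget pays for both kinds, and performance is measured in the adversary's cost at a given error. \citet{bl} study a trade-off between the two kinds of robustness through the influence functions of M-estimators.

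Several of my tools are classical. Lower bounds from two explanations of the same data go back to \citet{huber} and \citet{dl}; see \citet{cv} for recent work on their attainability under sampling noise. Intersecting intervals to adapt to an unknown parameter is in the spirit of \citet{lepski}. Combinations of least squares and least absolute deviations are studied, for reasons of efficiency, by \citet{dj}. What is new, to my knowledge, is the examples, the matching guarantees and the resulting values of the loss.

Section~\ref{secmodel} sets out the model. Sections~\ref{sechom} and~\ref{sechet} treat homogeneous and heterogeneous markets, and Section~\ref{seccon} concludes. The proofs are collected in Appendix~\ref{app}.

\section{The Model}
\label{secmodel}

All distributions have a finite mean. The unmanipulated prices follow a distribution $F$ in the class $\cF$ of distributions that are symmetric and unimodal around some point $P$, the \emph{centre} of $F$. By Khinchine's theorem, these are the laws of $P+LU$, where $U$ is uniform on $[-\frac12,\frac12]$ and $L\ge0$ is independent of $U$; see \citet[Chapter~1]{djd}. The class contains the two cases of \citet{hv}: symmetric, strictly single-peaked densities, and point masses (\emph{no dispersion}). For $X\sim F$, let
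\[
m_F(\Delta)\equiv\tfrac12\Pr(|X-P|<\Delta),
\]
so that $\Pr(X\ge P+\Delta)=\frac12-m_F(\Delta)$ for $\Delta>0$.

Moving a price by $q$ costs
\[
\rho(q)\equiv k\,\mathbf 1\{q\ne0\}+c(q).
\]
The fixed cost is $k\ge0$. The variable cost $c$ is finite, even, convex, zero at zero and strictly increasing on $[0,\infty)$, and $c'$ denotes its right derivative. A \emph{strategy} is a joint law of the unmanipulated price $X\sim F$ and the manipulated price $Y$, and it costs $\E\rho(Y-X)$. I write $C(F,G)$ for the infimum of this cost over strategies with $Y\sim G$.

A \emph{benchmark} $B$ assigns a real number to each distribution $G$, and its \emph{bias} is $|B(G)-P|$. It is \emph{symmetric} if it returns the point of symmetry whenever $G$ has one. The mean, the trimmed means and the median (the midpoint of the interval of medians) are symmetric. For $\Delta\ge0$ define
\[
V_F(\Delta)\equiv\inf\{C(F,G):G\text{ is symmetric around }P+\Delta\}.
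\]
No symmetric benchmark makes bias $\Delta$ cost more than $V_F(\Delta)$, which is the observation behind Proposition~1 of \citet{hv}. For a given $F$ this bound is attained, for example by reporting $P$ at every asymmetric $G$. So a symmetric benchmark is optimal at $\Delta$, in his sense, exactly when bias $\Delta$ costs $V_F(\Delta)$. A usable benchmark cannot be told $P$, which motivates the following criterion.

\begin{definition}
The \emph{loss} of $B$ is the least $\Lambda\ge1$ such that
\[
V_F\bigl(|B(G)-P|\bigr)\le\Lambda\,C(F,G)\qquad\text{for all $F\in\cF$ and all $G$},
\]
and is infinite if there is no such $\Lambda$. The loss \emph{on} a subclass of $\cF$ restricts $F$ to that subclass.
\end{definition}

For $k>0$, let $\lambda\equiv\inf_{q>0}\rho(q)/q>0$ be the least average cost of distortion. Let $\delta$ be the smallest distortion that attains it, with $\delta=\infty$ if none does. This is the $\delta_{\min}$ of \citet{hv}, and it is finite whenever $c(q)/q\to\infty$. Set
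\[
\hr(q)\equiv\begin{cases}\lambda|q|&\text{if }|q|\le\delta,\\ \rho(q)&\text{if }|q|>\delta.\end{cases}
\]
For $k=0$, set $\delta=0$ and $\hr=c$. In all cases $\hr\le\rho$. Also $\hr$ is convex, because $\lambda$ is a subgradient of $k+c$ at $\delta$ when $0<\delta<\infty$.

\section{The Limits of Optimal Benchmarks}
\label{sechom}

I first compare the best attainable protection with what the two standard formulas provide.

\begin{proposition}
\label{proV}
Let $F\in\cF$ and $\Delta>0$. Bias $\Delta$ costs at least $k\,m_F(\Delta)$ under the median and at least $\hr(\Delta)$ under the mean, and
\[
\max\{k\,m_F(\Delta),\ \hr(\Delta)\}\le V_F(\Delta)\le\min\{k\,m_F(\Delta)+\hr(\Delta),\ \rho(\Delta)\}.
\]
\end{proposition}

Thus, for each target and price distribution, either the mean or the median gives at least half of the attainable protection. The difficulty lies in matching both with one formula.

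Assume $k>0$ for the rest of this section. If $\delta<\infty$, define for $\eta\in(0,\delta]$
\[
s(\eta)\equiv\frac{2\lambda\eta}{k},\qquad D(\eta)\equiv\inf_{\Delta\ge\delta}\frac{\hr(\Delta-\eta)}{\rho(\Delta)}.
\]
The first quantity is the cost of displacing a broad mass of prices by $\eta$, in units of $k/2$. The second is the smallest fraction of the full cost that a large manipulation pays on prices that stop $\eta$ short of the target. The index of the cost function is
\begin{equation}
\label{eqGamma}
\Gamma\equiv\sup\bigl\{\gamma\ge1:\ \gamma D(\eta)+\gamma(\gamma-1)s(\eta)\le1\text{ for some }\eta\in(0,\delta]\bigr\}.
\end{equation}
Since $D(\eta)\le1-\eta/\delta$, one has $\Gamma>1$. If $\delta=\infty$, set $\Gamma=1$.

\begin{proposition}
\label{prolow}
Suppose $k>0$ and $\delta<\infty$. Every benchmark has loss at least $\Gamma>1$. More precisely, for each $\gamma<\Gamma$ there are two translates of one symmetric, strictly single-peaked density on which every benchmark has loss at least $\gamma$.
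\end{proposition}

Knowing the shape of the price distribution therefore does not help in the worst case. The proof uses only the two lower bounds in Proposition~\ref{proV}, so the shortfall is relative to the mean or the median, neither of which uses $P$.

For the converse, let $B_r(G)$, for $r>0$, be the unique minimiser over $\theta$ of
\begin{equation}
\label{eqBr}
\frac12\Bigl(\theta-\int y\,dG(y)\Bigr)^2+r\int|y-\theta|\,dG(y).
\end{equation}
This benchmark starts from the mean and moves towards a median by at most $r$. It commutes with translations and reflections, so it is symmetric.

\begin{proposition}
\label{proup}
Suppose $k>0$ and $\Gamma<\infty$. The benchmark $B_r$ with $r=k/(2\lambda\Gamma)$ has loss at most $\Gamma+1$.
\end{proposition}

A larger $r$ makes the benchmark adhere to clusters of prices, which raises the cost of small biases. It also allows a manipulator with a large target to pull the benchmark along with a cluster of its own. The stated value balances these effects, and it depends only on costs. The next result evaluates the index and shows that fixed trimming is no substitute for $B_r$.

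\begin{proposition}
\label{proindex}
Suppose $k>0$ and $\delta<\infty$.
\begin{itemize}
\item[(i)] Some benchmark has finite loss if and only if $\sup_{q\ge\delta}c'(q)/(k+c(q))<\infty$. In particular, none does when $c(q)=e^{q^2}-1$.
\item[(ii)] If $c(q)=\beta|q|^p$ with $\beta>0$ and $p>1$, then $\Gamma$ depends only on $p$. The infimum of the loss over all benchmarks is $(1+o(1))\sqrt{p/\log p}$ as $p\to\infty$.
\item[(iii)] For every $\tau\in[0,\frac12]$, the $\tau$-trimmed mean has infinite loss. This includes the mean and the median.
\end{itemize}
\end{proposition}

\begin{remark}
For power costs the least loss jumps at $k=0$, where the mean has loss one. A small fixed cost confines the conflict to small targets without weakening it. Dispersion is also essential for a large loss. Without it, biasing the median by $\Delta$ requires moving half of the prices by at least $\Delta$, so the median has loss at most two.
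\end{remark}

\section{Benchmarks in a Heterogeneous Market}
\label{sechet}

A \emph{market with exponent} $p>1$ consists of finitely many venues $i$, with costs
\[
\rho_i(q)=k_i\,\mathbf 1\{q\ne0\}+\beta_i|q|^p,\qquad k_i\ge0,\quad\beta_i>0.
\]
The mass of prices at each venue is absorbed in $k_i$ and $\beta_i$. The unmanipulated prices form a profile $F=(F_i)$ of members of $\cF$ with a common centre $P$. A benchmark observes the whole manipulated profile $G=(G_i)$. Following \citet{hv}, it is \emph{symmetric$^*$} if it returns $\theta$ whenever every $G_i$ is symmetric around $\theta$. The quantities $C(F,G)$ and $V_F(\Delta)$ are now summed over venues, and the loss is defined as before.

Let $t=t_p>0$ and $\Pi=\Pi_p$ be the unique solution of
\begin{equation}
\label{eqPi}
\Pi=\bigl(1+t^{1/(p-1)}\bigr)^{p-1},\qquad t\,(\Pi-1)=\frac{2^{p-1}-1}{2^p-1}.
\end{equation}
For example, $\Pi_2=1+1/\sqrt3\approx1.58$, $\Pi_3\approx2.41$ and $\Pi_4\approx3.75$.

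\begin{proposition}
\label{prohetlow}
For every $p>1$ there is a market with exponent $p$ and two venues in which every benchmark has loss at least $\Pi_p$ on profiles with no dispersion. With $\varphi=(1+\sqrt5)/2$,
\[
\Pi_p=\bigl(2^{-1/(\varphi\sqrt5)}+o(1)\bigr)\varphi^{p-1}\qquad\text{as }p\to\infty.
\]
\end{proposition}

For $p=2$, a nonzero distortion costs $2+q^2$ at the first venue and $(3+\sqrt3)q^2$ at the second. Protection against small biases comes almost entirely from the fixed cost at the first venue, while protection against large ones comes mostly from the second. When the venues disagree, the designer cannot know which kind is needed. Again the shortfall is relative to benchmarks that do not use $P$; see the end of Appendix~\ref{apphetlow}. No market with the same exponent is worse without dispersion, and dispersion changes little.

\begin{proposition}
\label{prohetup}
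In every market with exponent $p>1$:
\begin{itemize}
\item[(i)] some benchmark has loss at most $\Pi_p$ on profiles with no dispersion;
\item[(ii)] some benchmark has loss at most $\Pi_p+2$ on all profiles, and at most $2$ if $p\le2$.
\end{itemize}
Both benchmarks are symmetric$^*$ and commute with translations.
\end{proposition}

The construction treats every possible unmanipulated profile as an explanation of the data. An explanation implies an expenditure by the manipulator, and hence an interval of reports that the expenditure could justify. The proof shows that these intervals have a common point.

\begin{remark}
If costs are proportional, $\rho_i=\alpha_i\rho$ with $k>0$, apply $B_r$ to the mixture of the $G_i$ with weights proportional to $\alpha_i$. The cost of a strategy and $m_F$ are linear under mixing, and the proof of Proposition~\ref{proup} bounds $V_F$ only through the upper bounds in Proposition~\ref{proV}. The loss is therefore at most $\Gamma+1$. Dropping proportionality raises the worst case from order $\sqrt{p/\log p}$ to order $\varphi^p$.
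\end{remark}

\section{Conclusion}
\label{seccon}

A fixed cost alone, or a convex variable cost alone, admits one benchmark that is best against every target. Their sum generally does not. In a homogeneous market the unavoidable loss lies between $\Gamma$ and $\Gamma+1$, and a simple adjustment of the mean meets the upper bound. With power costs, differences between venues can raise the loss exponentially. A designer facing steep costs thus gains a great deal from knowing the thresholds of the contracts that use the benchmark.

The results concern convex variable costs, so they do not cover the concave costs that \citet{hv} derives for constant-product pools. They compare costs at a given bias, as is appropriate for contracts with thresholds. When costs are steep, a large ratio of costs may correspond to a small difference in bias. Finally, the additive gaps matter for mild costs, and I do not know whether the $2$ in Proposition~\ref{prohetup}(ii) can be removed.

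\appendix

\section{Proofs}
\label{app}

\subsection{Proof of Proposition \ref{proV}}

\begin{proof}
By reflection, consider a report of $P+\Delta$. If this is the median of $Y$, then $\Pr(Y\ge P+\Delta)\ge\frac12$, so $\Pr(Y\ne X)\ge m_F(\Delta)$. If it is the mean of $Y$, Jensen's inequality gives $\E\rho(Y-X)\ge\hr(\Delta)$. Both apply when $Y$ is symmetric around $P+\Delta$, which proves the lower bound.

Moving every price by $\Delta$ shows that $V_F(\Delta)\le\rho(\Delta)$. This completes the proof when $\Delta\ge\delta$. For $\Delta<\delta$, it suffices to show that
\begin{equation}
\label{eqd}
V_F(\Delta)\le k\,m_F(\Delta)+\frac{k\Delta}{d}+\frac{c(d)}{d}\Delta\qquad\text{for every }d\ge\Delta.
\end{equation}
Indeed, one then takes $d=\delta$ or, if $\delta=\infty$, a sequence $d\to\infty$ along which $\rho(d)/d\to\lambda$.

A mixture of distributions symmetric around $P+\Delta$ is symmetric around that point, and $m_F$ is linear in $F$. Conditioning on $L$, I may therefore take $F$ uniform on an interval of length $L\ge0$. Convexity gives $c(q)\le q\,c(d)/d$ for $0\le q\le d$.

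Suppose $L\le2\Delta$, so that $m_F(\Delta)=\frac12$. If $2\Delta\le d$, move each price by $2\Delta$ with probability $\frac12$. The result is symmetric around $P+\Delta$ and costs $(k+c(2\Delta))/2$, which gives \eqref{eqd}. If $2\Delta>d$, move every price by $\Delta$ and use $k\le k/2+k\Delta/d$.

Suppose $L>2\Delta$, so that $m_F(\Delta)=\Delta/L$. Divide the support into $n=\lceil L/d\rceil$ cells of length $h=L/n\le d$, and note that $1/h\le1/L+1/d$. If $h\ge\Delta$, move the leftmost slice of length $\Delta$ of each cell to the right by $h$. Each slice replaces the next, and the last one extends the support, so the result is $F$ translated by $\Delta$. The cost is $(\Delta/h)(k+c(h))$, which gives \eqref{eqd}. If $h<\Delta$, move every price by $\Delta$ and use $k\le k\Delta/h$.
\end{proof}

\subsection{Proof of Proposition \ref{prolow}}

\begin{proof}
Let $H_z$ be the uniform distribution on $[z-\delta/2,z+\delta/2]$. Then
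\begin{equation}
\label{eqH}
C(H_z,H_{z'})\le\hr(z'-z).
\end{equation}
If $|z'-z|\le\delta$, move an end slice of mass $|z'-z|/\delta$ by $\delta$, to the opposite end. Otherwise translate every price.

Fix $\gamma\in(1,\Gamma)$. The left side of the inequality in \eqref{eqGamma} is strictly increasing in $\gamma\ge1$. Hence there are $\eta\in(0,\delta]$ and $b\ge\delta$ such that, with $s=s(\eta)$ and $D_b=\hr(b-\eta)/\rho(b)$,
\[
\gamma D_b+\gamma(\gamma-1)s<1,\qquad\text{that is,}\qquad\frac{\gamma s+D_b}{1+\gamma s}<\frac1\gamma.
\]
Let $M=\gamma s/(1+\gamma s)$, let $N_\epsilon$ be the centred normal distribution with standard deviation $\epsilon^2$, and put
\[
F=MN_\epsilon+(1-M)H_0,\qquad G=MN_\epsilon+(1-M)H_\eta.
\]
The density of $F$ is symmetric and strictly single-peaked. Let $F'$ be $F$ translated by $b+\epsilon$. By \eqref{eqH},
\begin{align*}
C(F,G)&\le(1-M)\lambda\eta=\frac{kM}{2\gamma},\\
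C(F',G)&\le M\rho(b+\epsilon)+(1-M)\hr(b+\epsilon-\eta).
\end{align*}
As $\epsilon\to0$, the second bound tends to $\rho(b)(\gamma s+D_b)/(1+\gamma s)<\rho(b)/\gamma$.

Take any benchmark $B$. If $B(G)\ge\epsilon$, Proposition~\ref{proV} gives
\[
V_F(B(G))\ge k\,m_F(\epsilon)\ge\tfrac12kM\,N_\epsilon\bigl((-\epsilon,\epsilon)\bigr)=\tfrac12kM\,(1-o(1)).
\]
If $B(G)<\epsilon$, the bias relative to $F'$ exceeds $b$, and $V_{F'}$ at that bias is at least $\hr(b)=\rho(b)$. The loss on $\{F,F'\}$ is thus at least $\gamma-o(1)$, uniformly in $B$. Since $\gamma<\Gamma$ was arbitrary, both claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{proup}}

\begin{proof}
Consider a strategy $(X,Y)$ with cost $C$. By translation and reflection, assume $P=0$ and $B_r(G)=\Delta>0$. The left derivative of \eqref{eqBr} at its minimiser is nonpositive, so
\begin{equation}
\label{eqfoc}
\Delta\le\E Y+r\bigl(2\Pr(Y\ge\Delta)-1\bigr).
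\end{equation}

\medskip\noindent\emph{Case 1: $\Delta\le\delta$.} Since $\Pr(Y\ge\Delta)\le\frac12-m_F(\Delta)+\Pr(Y\ne X)$, \eqref{eqfoc} gives
\[
\Delta+2r\,m_F(\Delta)\le\E|Y-X|+2r\Pr(Y\ne X).
\]
Multiply by $\lambda\Gamma$ and use $2r\lambda\Gamma=k$. Both $\lambda\E|Y-X|$ and $k\Pr(Y\ne X)$ are at most $C$. Together with Proposition~\ref{proV}, this yields
\[
V_F(\Delta)\le\Gamma\lambda\Delta+k\,m_F(\Delta)\le(\Gamma+1)C.
\]

\medskip\noindent\emph{Case 2: $\Delta>\delta$.} It suffices to show that $C\ge\rho(\Delta)/(\Gamma+1)$. Because $-X\sim F$, there is a variable $Y'$ such that $(-X,Y')$ has the same law as $(X,Y)$. Let
\[
W=\frac{Y+Y'}2=\frac{(Y-X)+(Y'+X)}2,\qquad u=\Pr(W\ge\Delta).
\]
By convexity, $\E\hr(W)\le C$. Moreover
$\mathbf 1\{Y\ge\Delta\}+\mathbf 1\{Y'\ge\Delta\}-1\le\mathbf 1\{W\ge\Delta\}$, so \eqref{eqfoc} implies
\begin{equation}
\label{eqW}
\E W-\Delta+ru\ge0.
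\end{equation}
If $u\ge\frac12$, then $C\ge\rho(\Delta)/2$, which is enough. If $u=0$, then \eqref{eqW} and Jensen's inequality give $C\ge\rho(\Delta)$.

Otherwise set $\eta=ru/(1-u)$. Since $k\le\lambda\delta$, one has $0<\eta<r\le\delta/2$. Let $\ell\ge0$ be a subgradient of $\hr$ at $\Delta-\eta$. By convexity,
\[
\hr(w)\ge\begin{cases}\hr(\Delta-\eta)+\ell(w-\Delta+\eta)&\text{if }w<\Delta,\\ \rho(\Delta)+\ell(w-\Delta)&\text{if }w\ge\Delta.\end{cases}
\]
Take expectations at $w=W$. The terms in $\ell$ sum to $\ell(\E W-\Delta+ru)\ge0$. Since $u/(1-u)=\eta/r=\Gamma s(\eta)$,
\[
\frac{C}{\rho(\Delta)}\ge u+(1-u)D(\eta)=\frac{\Gamma s(\eta)+D(\eta)}{1+\Gamma s(\eta)}\ge\frac1\Gamma.
\]
The last inequality is equivalent to $\Gamma D(\eta)+\Gamma(\Gamma-1)s(\eta)\ge1$. This holds because otherwise some $\gamma>\Gamma$ would be feasible in \eqref{eqGamma}.
\end{proof}

\subsection{Proof of Proposition \ref{proindex}}

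\begin{proof}
(i) By Propositions~\ref{prolow} and~\ref{proup}, a finite loss is attainable exactly when $\Gamma<\infty$. Suppose $c'/\rho$ is bounded on $[\delta,\infty)$. Then the slope of $\log\hr$ on $[\delta/2,\infty)$ is at most some $R<\infty$. Let $(\gamma,\eta)$ be feasible in \eqref{eqGamma}. If $\eta\le\delta/2$, then $\gamma\le1/D(\eta)\le e^{R\delta/2}$. If $\eta>\delta/2$, then $s(\eta)>1$ and so $\gamma<2$. Hence $\Gamma<\infty$.

Conversely, $\rho(q+\eta)/\rho(q)\ge1+\eta c'(q)/\rho(q)$ for $q\ge\delta$. If $c'/\rho$ is unbounded, then $D(\eta)=0$ for every $\eta$, and letting $\eta\to0$ gives $\Gamma=\infty$.

(ii) The index is unchanged by a change in the units of prices or of costs. So take $\beta=1$ and $k=p-1$, which gives $\delta=1$, $\lambda=p$ and $s(\eta)=2p\eta/(p-1)$. For $p\ge2$, the slope of $\log\hr$ on $[\frac12,\infty)$ is at most $p$. If $(\gamma,\eta)$ is feasible with $\gamma\ge2$, then $\eta\le\frac14$, and so $\gamma\le1/D(\eta)\le e^{p\eta}$. Therefore
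\[
1\ge\gamma(\gamma-1)s(\eta)\ge\frac{2\gamma(\gamma-1)\log\gamma}{p},
\]
which implies $\Gamma\le(1+o(1))\sqrt{p/\log p}$.

For the reverse bound, take $\eta=(\log p)/(2p)$ and $q=p^{2/p}$. Then
\[
D(\eta)\le\frac{\rho(q)}{\rho(q+\eta)}\le\frac{p+p^2}{p^2(1+\eta/q)^p}=\frac{1+o(1)}{\sqrt p}.
\]
For fixed $x\in(0,1)$ and $\gamma=x\sqrt{p/\log p}$, the left side of the inequality in \eqref{eqGamma} tends to $x^2<1$. So $\Gamma\sim\sqrt{p/\log p}$, and Propositions~\ref{prolow} and~\ref{proup} give the claim.

(iii) Let $\tau<\frac12$ and fix $M\in(0,1-2\tau)$. Let $F$ and $G$ put mass $M$ at zero and distribute the rest as $H_0$ and $H_\eta$, respectively, where $0<\eta\le\delta$. Then $F\in\cF$. The distribution functions satisfy $G\le F$, strictly on $(-\delta/2,\delta/2)$. So every quantile of $G$ is at least that of $F$, and strictly larger outside a set of levels of measure $M$. The $\tau$-trimmed mean of $G$ is therefore positive, and $V_F$ at that bias is at least $kM/2$. But $C(F,G)\le\lambda\eta$, which tends to zero with $\eta$.

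For the median, let $F$ be centred normal with variance $\sigma^2$, and move all prices in $[-1,1]$ to $1$. The median becomes $1$. The cost tends to zero as $\sigma\to\infty$, whereas $V_F(1)\ge\hr(1)>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prohetlow}}
\label{apphetlow}

I first record some facts that are also used in the next proof. Write $K=2^p-1$, $\kappa=(2^{p-1}-1)/K$ and $\nu=1/(p-1)$. After substituting the first equation of \eqref{eqPi} in the second, the left side is strictly increasing in $t$, vanishes at $0$ and exceeds $\kappa$ at $1$. So the solution exists and is unique, with $t<1$ and $1+\kappa<\Pi<2^{p-1}$. It follows that
\begin{equation}
\label{eqfacts}
tK>1,\qquad t\Pi K=(\kappa+t)K>2^{p-1},\qquad t(2\Pi-1)=2\kappa+t>1.
\end{equation}
H\"older's inequality and $(1+t^{-\nu})^{p-1}=\Pi/t$ give
\begin{equation}
\label{eqholder}
t\,|x+y|^p\le\Pi\bigl(|x|^p+t|y|^p\bigr)\qquad\text{for all real }x,y.
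\end{equation}
With no dispersion, $V_F$ does not depend on the centre and equals
\begin{equation}
\label{eqv}
V(\Delta)=\sum_iv_i(\Delta),\qquad v_i(\Delta)=\min\{\tfrac12\rho_i(2\Delta),\ \rho_i(\Delta)\}.
\end{equation}
To see this, let $P=0$. For $\Delta>0$ and every $y$,
\begin{equation}
\label{eqtwo}
\rho_i(y)+\rho_i(2\Delta-y)\ge2v_i(\Delta).
\end{equation}
This is immediate if $y\in\{0,2\Delta\}$ and follows from convexity otherwise. If $Y$ and $2\Delta-Y$ have the same law, \eqref{eqtwo} gives $\E\rho_i(Y)\ge v_i(\Delta)$. Equality is reached by moving either half of the prices by $2\Delta$ or all of them by $\Delta$.

\begin{proof}
Let $\eta=t^\nu/(1+t^\nu)$, so that $\Pi\eta^{p-1}=t$ and $\Pi(1-\eta)^{p-1}=1$. Take
\[
(k_1,\beta_1)=(K-1,\,1),\qquad(k_2,\beta_2)=(0,\,\beta),\qquad\beta=(\Pi-1)K/\eta.
\]
Let $G$ have all prices of venue 1 at $0$ and all prices of venue 2 at $\eta$, and consider any benchmark $B$.

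If $B(G)>0$, let all unmanipulated prices be $0$. The cost is $\beta\eta^p$, and
\[
\Pi\beta\eta^p=t\beta\eta=\kappa K=k_1/2\le V(B(G)).
\]
If $B(G)\le0$, let all unmanipulated prices be $1$. The cost is $K+\beta(1-\eta)^p$, and the bias is at least $1$. Since $\frac12\rho_1(2)=\rho_1(1)=K$,
\[
\Pi\bigl(K+\beta(1-\eta)^p\bigr)=\Pi K+\beta(1-\eta)=K+\beta=V(1)\le V(1-B(G)).
\]
Either way the loss is at least $\Pi$.

For the asymptotics, let $x=\Pi^\nu=1+t^\nu$, so that $x^2-x=(t\Pi)^\nu$. As $t\Pi=\kappa+t\in(\frac12,\frac32)$, one gets $x\to\varphi$. Hence $\Pi\to\infty$, $t\to0$ and $t\Pi\to\frac12$. Then $x^2-x=1-\nu(\log2+o(1))$, so $x=\varphi-\nu(\log2+o(1))/\sqrt5$. Raising this to the power $1/\nu$ gives the formula.
\end{proof}

Without dispersion, a designer who knows $\Delta$ but not $P$ can approach $V(\Delta)$. Fix $\Delta'\in(0,\Delta)$, and let $S$ be the set of centres from which $G$ costs less than $V(\Delta')$. By \eqref{eqtwo}, $S$ has diameter at most $2\Delta'$. Report $(\inf S+\sup S)/2$, or the mean of $G_1$ if $S$ is empty. This benchmark is symmetric$^*$, and bias $\Delta$ costs at least $V(\Delta')$, which tends to $V(\Delta)$ as $\Delta'\uparrow\Delta$.

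\subsection{Proof of Proposition \ref{prohetup}}

\begin{proof}
In part (i), the admissible profiles are those with no dispersion, and I set $U_F=V$. In part (ii), all profiles are admissible, and I set
\[
U_F(\Delta)=\sum_i\bigl(k_i\,m_{F_i}(\Delta)+\hr_i(\Delta)\bigr),
\]
which is at least $V_F(\Delta)$ by Proposition~\ref{proV}. In both parts $U_F$ is nondecreasing, unbounded, zero at zero and continuous on $(0,\infty)$, and it is unchanged when $F$ is translated or reflected. Let $\Lambda$ be the claimed bound on the loss.

\medskip\noindent\emph{Step 1: Reduction to two explanations.} Suppose that whenever admissible $F$ and $F'$ have centres at distance $a+b$, with $0<a\le b$, there is a $w>0$ such that
\begin{equation}
\label{eqpair}
U_F(a)+w\,U_{F'}(b)\le\Lambda\bigl(C(F,G)+w\,C(F',G)\bigr)\qquad\text{for all }G.
\end{equation}
Fix $G$. For each admissible $F$ with $C(F,G)<\infty$, let $R_F$ be the largest $\Delta\ge0$ with $U_F(\Delta)\le\Lambda C(F,G)$. Let $J_F$ be the closed interval of radius $R_F$ around the centre of $F$.

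If $J_F$ and $J_{F'}$ were disjoint, the distance between the centres could be written as $a+b$ with $a>R_F$ and $b>R_{F'}$. After relabelling so that $a\le b$, this contradicts \eqref{eqpair}. The intervals thus meet pairwise, and their intersection is a nonempty compact interval. Let $B(G)$ be its midpoint, or the mean of $G_1$ if every $C(F,G)$ is infinite. Since $B(G)\in J_F$ for each $F$ with finite cost, the loss is at most $\Lambda$. The construction commutes with translations and reflections, so $B$ is symmetric$^*$.

It remains to prove \eqref{eqpair}. The weight $w$ will depend only on $p$, $a$ and $b$, so it suffices to treat one venue and sum. I drop the index $i$, and by translation and reflection place the centres of $F$ and $F'$ at $0$ and $a+b$.

\medskip\noindent\emph{Step 2: No dispersion.} Take $w=t$. It suffices to show that
\begin{equation}
\label{eqpoint}
v(a)+t\,v(b)\le\Pi\bigl(\rho(x)+t\rho(y)\bigr)\qquad\text{whenever }x+y=a+b,
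\end{equation}
and to integrate with $x\sim G$. Since $b\ge a$, convexity gives $(a+b)^p\ge b^p+Ka^p$.

If $x$ and $y$ are both nonzero, \eqref{eqholder} and $tK>1$ show that the right side of \eqref{eqpoint} is at least
\[
(1+t)k+t\beta(a+b)^p\ge\rho(a)+t\rho(b)\ge v(a)+t\,v(b).
\]

If one of them is zero, the right side is at least $t\Pi\rho(a+b)$, because $t<1$. Let $\omega=1/(tK)\in(0,1)$. By \eqref{eqPi}, $1-\omega+\omega2^{p-1}=\Pi$. Averaging the two terms in \eqref{eqv} with weights $\omega$ and $1-\omega$ gives
$v(b)\le(1-\omega/2)k+\Pi\beta b^p$. Also $v(a)\le k/2+2^{p-1}\beta a^p$. Hence
\[
v(a)+t\,v(b)\le\Bigl(\frac12+t-\frac1{2K}\Bigr)k+\beta\bigl(2^{p-1}a^p+t\Pi b^p\bigr).
\]
The coefficient of $k$ is $\kappa+t=t\Pi$. By \eqref{eqfacts}, the coefficient of $\beta$ is at most $t\Pi(Ka^p+b^p)\le t\Pi(a+b)^p$. This proves \eqref{eqpoint}, and with it part (i).

\medskip\noindent\emph{Step 3: Estimates with dispersion.} Rescale prices so that $a+b=1$ and $a\le\frac12$. Take any finite-cost strategies $(X,Y)$ and $(X',Y)$ leading from $F$ and $F'$ to $G$, joined so that $X$ and $X'$ are independent given $Y$. Write $m=m_F(a)$, $m'=m_{F'}(b)$ and
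\[
f=k\Pr(X\ne Y)+k\Pr(X'\ne Y),\qquad g=\beta\,\E|Y-X|^p,\qquad g'=\beta\,\E|Y-X'|^p.
\]
Note that $k\Pr(X\ne X')\le f$. Since $\Pr(X\ge a)=\frac12-m$ and $\Pr(X'\ge a)\ge\frac12+m'$,
\begin{equation}
\label{eqe1}
k(m+m')\le f.
\end{equation}

Next, let $z=a/(1+a)$, and let $\psi$ equal $2z$ on $(-\infty,-a]$, $1$ on $(-a,a)$ and $0$ on $[a,\infty)$. By symmetry, $\E\psi(X)=z+2m/(1+a)$. The average of $\psi$ over $[1-h,1+h]$ is $(h-1+a)^+/(2h)\le z$ if $0<h\le1+a$, and exactly $z$ if $h>1+a$. Also $\psi(1)=0$. Khinchine's representation thus gives $\E\psi(X')\le z$. As $0\le\psi\le1$, it follows that $\Pr(X\ne X')\ge2m/(1+a)$, so
\begin{equation}
\label{eqe2}
km\le\tfrac12(1+a)f.
\end{equation}

Finally, $\E(Y-X)+\E(X'-Y)=1$. By convexity of $\hr$ and Jensen's inequality,
\begin{align}
\hr(a)&\le2a\,\hr(\tfrac12)\le a\,(f+g+g'),\label{eqe3}\\
\hr(q)&\le\E\rho\bigl(q(X'-X)\bigr)\le f+q^p\beta\,\E|X'-X|^p\qquad\text{for }q>0.\label{eqe4}
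\end{align}

\medskip\noindent\emph{Step 4: Choice of the weight.} If $p\le2$, take $w=1$. By \eqref{eqe4},
\[
\hr(a)+\hr(b)\le\hr(1)\le f+2^{p-1}(g+g').
\]
Adding \eqref{eqe1} bounds the left side of \eqref{eqpair} by $2(f+g+g')$. Taking the infimum over the two strategies gives \eqref{eqpair} with $\Lambda=2$.

If $p>2$, take $w=(1+3a)/(2\Pi)$. Then $w<1$, because $\Pi>1+\kappa>\frac43$. By \eqref{eqe4} and \eqref{eqholder}, $\hr(b)\le f+b^p\Pi(g/t+g')$. Combining this with \eqref{eqe2}, \eqref{eqe3} and $km'\le f$,
\[
U_F(a)+w\,U_{F'}(b)\le w(\Pi+2)\,f+\Bigl(a+\frac{(1+3a)b^p}{2t}\Bigr)g+w\Pi\,\frac{2a+(1+3a)b^p}{1+3a}\,g'.
\]
Now $(1+3a)b^p\le(1+3a)(1-a)^2\le1+a$, so the coefficient of $g'$ is at most $w\Pi$. By \eqref{eqfacts}, the coefficient of $g$ is at most $\frac12+(1+3a)b^p(\Pi-\frac12)$. For $p\ge3$ this is at most $\Pi$, since $(1+3a)(1-a)^3\le1$. For $2<p<3$ it is at most $\frac32\Pi-\frac14<\Pi+2$, since $\Pi<2^{p-1}<4$.

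The fixed and variable costs of the first strategy therefore have coefficients at most $\Pi+2$, and those of the second at most $w(\Pi+2)$. Taking the infimum over the two strategies gives \eqref{eqpair} with $\Lambda=\Pi+2$, which proves part (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baldauf et~al.(2022)]{bfm}
Baldauf, M., C. Frei and J. Mollner (2022). Principal trading arrangements: When are common contracts optimal? \emph{Management Science} 68.

\bibitem[Bayraktar and Lai(2019)]{bl}
Bayraktar, E. and L. Lai (2019). On the adversarial robustness of multivariate robust estimation. arXiv:1903.11220.

\bibitem[Chao and Dobriban(2023)]{cd}
Chao, P. and E. Dobriban (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

\bibitem[Compton and Valiant(2025)]{cv}
Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

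\bibitem[Dharmadhikari and Joag-Dev(1988)]{djd}
Dharmadhikari, S. and K. Joag-Dev (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.

\bibitem[Dodge and Jure\v{c}kov\'a(2000)]{dj}
Dodge, Y. and J. Jure\v{c}kov\'a (2000). \emph{Adaptive Regression}. Springer.

\bibitem[Donoho and Liu(1988)]{dl}
Donoho, D. L. and R. C. Liu (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics} 16, 552--586.

\bibitem[Duffie and Dworczak(2021)]{dd}
Duffie, D. and P. Dworczak (2021). Robust benchmark design. \emph{Journal of Financial Economics} 142, 775--802.

\bibitem[Hernando-Veciana(2025)]{hv}
Hernando-Veciana, \'A. (2025). From means to medians: Optimal benchmark design. arXiv:2506.22142, revised June 2026.

\bibitem[Huber(1964)]{huber}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

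\bibitem[Lepskii(1991)]{lepski}
Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

\bibitem[M\"uller et~al.(2026)]{mmm}
M\"uller, S., N. Moumeni and A. Messaoudi (2026). Cost of manipulation in AMM-based oracles. arXiv:2606.03548.

\bibitem[Nietert et~al.(2024)]{ngs}
Nietert, S., Z. Goldfeld and S. Shafiee (2024). Robust distribution learning with local and global adversarial corruptions. arXiv:2406.06509.

\bibitem[Pittas and Pensia(2024)]{pp}
Pittas, T. and A. Pensia (2024). Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error. arXiv:2410.17230.

\end{thebibliography}

\end{document}
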